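# Underestimating and Overestimating Time Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an error about the time lag between actions and outcomes a Bayesian agent can afford, and whether the direction of the error matters. A myopic agent has $K$ actions whose success probabilities differ by order $\Delta$. If he overestimates a short lag, learning is guaranteed until his perceived lag reaches order $\Delta^{-2}$, for every $K$. If he expects immediate feedback, it is guaranteed only until the true lag reaches order $\Delta^{-2^{3-K}}$. Each additional action thus takes the square root of the tolerable error. Both orders are tight, and the guarantees are uniform over a class of priors that includes all generic three-state priors. As an application, deliberately delaying the feedback can restore learning.

## 1 Introduction

We study a decision maker who learns from experience but misjudges how long his decisions take to work. A manager who expects a training program to pay off at once credits it with results produced by earlier policies. A manager who expects it to take years credits its results to those policies. We ask which mistake is more dangerous, and how large each can be before learning breaks down.

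We use the model of Li and Pei (2020). The outcome in period $t$ depends on the action in period $t-k^*$, and the agent attributes it to the action in period $t-k'$. Li and Pei show that he may then fail to learn a true state that lies in the support of his prior. Their construction makes one outcome nearly impossible under one action, so that a single misattributed observation is overwhelming evidence against the truth. Their result does not distinguish small errors from large ones, or underestimates from overestimates.

We fix the true state and vary the lags. Outcomes are binary, the agent is myopic, and the success probabilities of his $K$ actions differ by order $\Delta$. Learning is governed by the index

$$\Lambda\equiv(k'+1)\,\Delta^2\,\max\Big\{1,\frac{k^*+1}{k'+1}\Big\}^{2^{K-2}}.\tag{1.1}$$

Theorem 1 shows that when $\Lambda$ is small, the agent learns almost surely under every admissible prior. Theorem 2 shows that when $\Lambda$ is large and the shorter lag is at most $\Delta^{-2}$, some three-state prior leads him to reject the truth with probability close to one. The critical errors have the following orders.

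| Number of actions | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Overestimate ($k^*=0$) | $\Delta^{-2}$ | $\Delta^{-2}$ | $\Delta^{-2}$ | $\Delta^{-2}$ |
| Underestimate ($k'=0$) | $\Delta^{-2}$ | $\Delta^{-1}$ | $\Delta^{-1/2}$ | $\Delta^{-1/4}$ |

The main difficulty is uniformity in the prior. False states can be arbitrarily close to the truth, and different actions can move beliefs at arbitrarily different speeds. For Theorem 2 we use these different speeds to make long trials of an action very rare. For Theorem 1 we show, by induction on the actions, that no admissible prior makes them rarer by more than a constant factor. The asymmetry arises because an agent who expects slow feedback tends to persist with an action while he waits.

We apply the results to a principal who cannot correct the agent's belief about the lag but can postpone the reporting of outcomes. A known reporting delay leaves the agent's error unchanged, yet it can restore learning. We find the order of the shortest delay that does so.

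Our work belongs to the literature on misspecified learning that follows Berk (1966) and Nyarko (1991), including Esponda and Pouzo (2016), Esponda, Pouzo, and Yamamoto (2021), and Fudenberg, Lanzani, and Strack (2021). Esponda and Pouzo (2021) and He (2022) allow misperceived dynamics. Bohren and Hauser (2021) and Frick, Iijima, and Ishii (2023) study robustness to small perturbations of a given model, whereas our bound is explicit and uniform over priors. A recent preprint (arXiv:2612.42771) finds a different asymmetry, between overestimating and underestimating signal precision. Rahmandad, Repenning, and Sterman (2009) study misperceived delays by simulation, and Pike-Burke et al. (2018) design bandit algorithms for delayed rewards of unknown origin.

The closest paper is Li and Pei (2020). Besides the model, we borrow their device of first removing the true state from the prior and then restoring it with a small weight. The idea that a fair random walk can be localized by letting its step size depend on its position appears in Gurel-Gurevich, Peres, and Zeitouni (2014).

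## 2 Model

In each period $t=1,2,\dots$, an agent takes an action $a_t\in A$, with $|A|=K\ge2$, and receives a payoff $y_t\in\{0,1\}$. Actions before period 1 are given. A *state* $F$ specifies a success probability $F(a)\equiv F(1|a)\in(0,1)$ for each action. The true state is $F^*$, and $\mu_a\equiv F^*(a)$. We call the other states *false*.

The true lag $k^*$ and the perceived lag $k'$ are nonnegative integers. We call $e_t\equiv a_{t-k^*}$ the *effective* action and $b_t\equiv a_{t-k'}$ the *credited* action. Given the past, $y_t=1$ with probability $\mu_{e_t}$. The agent starts from $\pi_1=\pi_0$ and updates by

$$\pi_{t+1}(F)\propto\pi_t(F)F(y_t|b_t).$$

He is myopic: $a_t$ maximizes $\sum_F\pi_t(F)F(a)$, with arbitrary tie-breaking.

**Assumption 1.** *The numbers $\rho\in(0,1/2)$ and $\Delta\in(0,1)$ satisfy $\rho\le\mu_a\le1-\rho$ and $\rho\Delta\le|\mu_a-\mu_{a'}|\le\Delta$ for all $a\ne a'$.*

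Every true state with distinct success probabilities satisfies this for some $\rho$ and $\Delta$. Let $a^*$ be its optimal action.

**Admissible Prior Belief.** *A prior is admissible if its support is finite, contains $F^*$, and satisfies the following.*

1. *$F(a)\ne F'(a)$ for every action $a$ and all distinct states $F,F'$.*
2. *$F(a)\ne F(a')$ for every state $F$ and all distinct actions $a,a'$.*
3. *For every distribution $\phi$ on $A\times\{0,1\}$, at most two false states maximize $\sum_{a,y}\phi(a,y)\log F(y|a)$ among the false states.*

The first part is Li and Pei's regularity condition, and the second excludes ties. The third is automatic with three states. It also holds with any number of false states that lie on a line in log-odds coordinates, since the log likelihood is strictly concave along that line.

**Remark:** For $k'=0$, ours is Li and Pei's myopic agent. For $k'\ge1$, they assume a positive discount factor. We instead let the agent maximize the first payoff that he believes his action affects, so that his decision rule is the same for all lags.

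## 3 Results

We first note that only two long-run outcomes are possible.

**Lemma 3.1.** *Under an admissible prior, $\pi_t(F^*)$ converges almost surely to $0$ or to $1$.*

The proof, in Appendix B, adds a zero-one law to the argument for Li and Pei's Lemma 3.1. Our theorems determine when the first outcome can occur. Write

$$\kappa\equiv k'+1,\quad L\equiv\max\{k',k^*\}+1,\quad R\equiv L/\kappa,\quad\varepsilon\equiv\kappa\Delta^2,\quad\alpha\equiv2^{K-2},$$

so that $\Lambda=\varepsilon R^\alpha$.

**Theorem 1.** *There is $\underline\Lambda\in(0,1)$, depending only on $K$ and $\rho$, such that if $\Lambda\le\underline\Lambda$, then under every admissible prior, almost surely $\pi_t(F^*)\to1$ and $a_t=a^*$ for all large $t$.*

**Theorem 2.** *There is $\overline\Lambda>2$, depending only on $K$ and $\rho$, with the following property. Suppose that $\Lambda\ge\overline\Lambda$ and $\min\{k',k^*\}\le\Delta^{-2}$. For every $\gamma>0$, there is an admissible three-state prior under which, with probability at least $1-\gamma$,*

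1. *$\pi_t(F^*)\to0$ and the action never settles, and*
2. *the second-worst action has lower limiting frequency at least $1-\gamma$.*

With three or more actions, the worst case therefore passes from eventual optimality to almost never choosing $a^*$, and it does so within a bounded range of $\Lambda$. The proofs are in Appendices C to E. The following example describes the mechanism informally.

**Illustrative Example:** Let $k'=0$. Consider two false states, $F_0$ and $F_1$, in which every action succeeds with probability close to $\mu_1$, the true value for the second-worst action 1. When $F^*$ is unlikely, the agent's choice depends only on $x_t=\log(\pi_t(F_1)/\pi_t(F_0))$. As $x_t$ rises he passes through actions $1,2,\dots,K$, where $K$ is the worst action. We arrange that each action moves $x_t$ much faster than the one before it.

The agent mostly plays action 1, and occasionally tries others. During the first $k^*$ periods of a trial, outcomes are still generated by action 1. They suggest that actions make no difference, and each costs $F^*$ about $\Delta^2$ in log likelihood. Only later periods can favor the truth.

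With two actions, a trial is an excursion of a fair random walk. It spends about $\sqrt{k^*}$ expected periods in the misleading phase. After that the walk has drift of order $-\Delta$, which adds about $1/\Delta$ expected informative periods. The truth loses when $k^*\gg\Delta^{-2}$.

Now insert a middle action, played on an interval that is $W$ of its own steps wide. If $W^2\ll k^*$, its trials almost always end before the informative phase, and they supply about $W$ misleading periods on average. A trial reaches the last action with probability about $1/W$, so it supplies about $1/(W\Delta)$ informative periods. When the walk falls back from the last action, its large steps carry it over the middle interval. The truth loses when $W^2\gg1/\Delta$, which requires only $k^*\gg\Delta^{-1}$. Every further action takes another square root.

When $k'$ is large, the agent has a fixed chance of keeping a new action for $k'$ periods, whatever the relative step sizes (Lemma C.1). The natural unit of time becomes $k'+1$ periods. This is why only the ratio $R$ is raised to the power $\alpha$.

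## 4 Application: Delaying the Feedback

Say that learning is *guaranteed* if the conclusion of Theorem 1 holds for every admissible prior. Substituting into (1.1) gives the table in the introduction.

**Corollary 4.1.**

1. *Let $k'=0$. Learning is guaranteed if $k^*+1\le\underline\Lambda\Delta^{-2/\alpha}$, and is not if $k^*+1\ge\overline\Lambda\Delta^{-2/\alpha}$.*
2. *Let $k^*\le\min\{k',\Delta^{-2}\}$. Learning is guaranteed if $k'+1\le\underline\Lambda\Delta^{-2}$, and is not if $k'+1\ge\overline\Lambda\Delta^{-2}$.*

Suppose now that a principal reports every outcome $m$ periods late, and that the agent knows this. The lags between actions and reports become $k'+m$ and $k^*+m$.

**Corollary 4.2.** *Let $K\ge3$ and $k'=0$. There are constants $c,C>0$, depending only on $K$ and $\rho$, such that for $C\Delta^{-2/\alpha}\le k^*\le c\Delta^{-2}$, learning is not guaranteed with immediate reports. The shortest reporting delay that guarantees it is within constant factors of*

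$$m^*\equiv\big(\Delta^2(k^*)^\alpha\big)^{1/(\alpha-1)}.$$

*Proof.* For $m<k^*$, the index lies between $(m^*/(m+1))^{\alpha-1}$ and $2^\alpha$ times this number. A large $C$ makes $m^*$ large, and a small $c$ makes $m^*/k^*$ small. Theorem 2 applies whenever $m+1$ is below a small multiple of $m^*$, and Theorem 1 applies when it is a large constant multiple. ∎

With three actions, the required delay has order $(k^*\Delta)^2$, which can be far shorter than the lag that the agent overlooks.

## 5 Discussions

**What is sharp:** The theorems identify the threshold up to constants that depend on $K$ and $\rho$. They do not cover the case in which both lags exceed $\Delta^{-2}$. For $K=2$, the second-worst action is $a^*$, so Theorem 2 gives mislearning and perpetual cycling but not a large payoff loss.

**Other priors and patient agents:** Theorem 1 uses myopia, binary outcomes, and the third admissibility condition to reduce behavior to a cutoff rule in one likelihood ratio, with ordered step sizes. We make no claim about the threshold without these assumptions. The failures in Theorem 2 of course remain available in any larger class of priors.

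## A Probability Tools

In the appendices, $c$ denotes a positive constant that depends only on $K$ and $\rho$, and $X\lesssim Y$ means $cX\le Y$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. The Bernoulli relative entropy satisfies

$$2(p-q)^2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.\tag{A.1}$$

For two laws $P,Q$ and an event $E$, the data processing inequality gives

$$Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\log2.\tag{A.2}$$

For a nonzero centered variable $Z$, Hölder's inequality gives

$$\mathbb EZ^+\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}},\qquad\Pr(Z>0)\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}.\tag{A.3}$$

If a martingale $M$ starts at zero and its increments have second moments at most $v$, then for every positive increasing sequence $(d_i)$ (Chow, 1960),

$$\Pr(|M_i|\ge d_i\text{ for some }i)\le\sum_iv/d_i^2.\tag{A.4}$$

We also need a form of the standard gambler's ruin estimate.

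**Lemma A.1.** *There is $c_0>0$, depending only on $\rho$, such that the following holds. Let $y_1,y_2,\ldots\in\{0,1\}$ have conditional means in $[\rho,1-\rho]$ and within $h$ of $g$. Fix a sign and $z\ge0$, and put $S_i=z\pm\sum_{u\le i}(y_u-g)$. For every integer $1\le\ell\le c_0/h^2$,*

$$\Pr\Big(\min_{1\le i\le\ell}S_i\ge-1\Big)\lesssim\min\Big\{1,\frac{1+z}{\sqrt\ell}\Big\}\lesssim\Pr\Big(\min_{1\le i\le\ell}S_i>\frac\rho4\Big).$$

*Proof.* For small $c_0$, every step has absolute value in $[\rho/2,1]$. It suffices to show that from $z\ge\rho/4$, the walk stays positive for $\ell$ steps with probability $\asymp\min\{1,z/\sqrt\ell\}$. The first bound then follows by considering $S+2$, and the second by considering $S-\rho/4$ after one upward step.

Put $W=2\sqrt\ell$. If $z\ge W$, the probability is at least $3/4$ by Kolmogorov's inequality, since the total drift is at most $\sqrt\ell$. Otherwise let $T$ be the exit time from $(0,W)$. Until $T$, the nonnegative quantity $(S_i+1)(W+1-S_i)$ falls in expectation by at least $\rho^2/4-Wh\ge\rho^2/8$ per step. Hence $\mathbb ET\lesssim zW$.

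For small $c_0$, it follows that $|\mathbb ES_T-z|\le h\mathbb ET\le z/2$, so $\Pr(S_T\ge W)\asymp z/W$. The lower bound follows from the case $z\ge W$, and the upper bound from $\Pr(T>\ell)\le\mathbb ET/\ell$. ∎

## B Proof of Lemma 3.1

Let $O_t=(1-\pi_t(F^*))/\pi_t(F^*)$. There are $\bar O>0$ and $\Gamma>1$ such that $O_t<\bar O$ implies $a_t=a^*$, and $O_{t+1}\le\Gamma O_t$ always.

Suppose that $O_t\le\bar O\Gamma^{-L}/2$. The agent plays $a^*$ for the next $L$ periods. From then on, credited and effective actions agree and $O$ is a martingale until it reaches $\bar O$. With probability at least $1/2$ it never does, and then $O_t\to0$ by the law of large numbers.

Now suppose only that $O_t\le B$. Under the hypothetical law in which $y_u$ has mean $\mu_{b_u}$, the log odds of each false state against $F^*$ have bounded increments and uniformly negative drift. By the Azuma–Hoeffding inequality, there is $n=n(B)$ such that $O_{t+n}\le\bar O\Gamma^{-L}/2$ with probability at least $1/2$. Under the true law this event has probability at least $\rho^n/2$.

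By Lévy's zero-one law, $O_t\to0$ almost surely on the event that $O_t\le B$ infinitely often. Taking the union over integers $B$ completes the proof. ∎

## C The Auxiliary Problem

Fix two false states $F_0,F_1$ in an admissible support, and let $x_t=\log(\pi_t(F_1)/\pi_t(F_0))$. Then

$$x_{t+1}-x_t=s_{b_t}(y_t-g_{b_t}),\qquad s_a\equiv\log\frac{F_1(a)(1-F_0(a))}{F_0(a)(1-F_1(a))},\quad g_a\equiv\frac1{s_a}\log\frac{1-F_0(a)}{1-F_1(a)}.$$

The increment has positive mean under $F_1$ and negative mean under $F_0$, so $g_a$ lies between $F_0(a)$ and $F_1(a)$. Put

$$r_a\equiv F_1(a)-F_0(a),\qquad h_a\equiv\max_i|F_i(a)-\mu_a|>0.$$

Call $a$ *extreme* if some $F_i(a)$ lies outside $[\rho/2,1-\rho/2]$. In that case $h_a>\rho/2$. We always have $|s_a|\ge4|r_a|$, and $|s_a|\le4|r_a|/\rho$ unless $a$ is extreme.

Label the actions that are optimal for some belief on $\{F_0,F_1\}$ as $1,\dots,J$, in increasing order of $r_a$. Since neither state has ties, there are finite cutoffs $\tau_1\le\dots\le\tau_{J-1}$ such that $j$ is optimal exactly on $[\tau_{j-1},\tau_j]$, where $\tau_0=-\infty$ and $\tau_J=\infty$.

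A *cutoff rule* with tolerance $\omega>0$ is any rule that uses only these actions and takes $j$ only when $x_t\in[\tau_{j-1}-\omega,\tau_j+\omega]$. For any $\omega$, the agent follows such a rule as long as the states other than $F_0,F_1$ have small enough posterior probability.

We take $\omega<\rho\min_a|s_a|/4$, and $2\omega$ smaller than every nonzero distance that $x$ can travel within $4K\kappa$ periods. There are finitely many such distances. Then

$$x_u>x_v\ \text{ and }\ |u-v|\le4K\kappa\quad\Longrightarrow\quad a_u\ge a_v.\tag{C.1}$$

**Lemma C.1.** *Suppose that $\varepsilon\le2$, that a cutoff rule is followed, and that $a_t=j$. With conditional probability at least $c$, some $u\in[t,t+4K\kappa]$ satisfies one of the following:*

*(i) one of $a_{t-k'},\dots,a_u$ is extreme, or $\sum_{v=t-k'}^uh_{a_v}^2>40K$;*

*(ii) $a_u>j$;*

*(iii) $u\ge t+\kappa$, $a_{u-k'}=\dots=a_u=j$, and $x_u\ge x_t+c\sqrt\kappa\,|s_j|$.*

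*The same holds with the orders of actions and of beliefs reversed.*

*Proof.* The reversed statement follows by exchanging $F_0$ and $F_1$. Let $\kappa_0$ be a constant fixed below. If $\kappa<\kappa_0$, then with probability at least $\rho^{\kappa_0}$ the next $\kappa$ increments of $x$ are positive. The last of them is credited to $j$, so one of (i)–(iii) holds.

Assume now that $\kappa\ge\kappa_0$, and let $T$ be the first $u\ge t$ satisfying one of (i)–(iii). We construct a law $Q$ with $Q(T\le t+4K\kappa)\ge c$. Under $Q$, before $T$, the conditional mean of $y_v$ is within $\lambda_0/\sqrt\kappa$ of $g_{b_v}$, for a constant $\lambda_0$. By (A.1), the relative entropy of $Q$ up to $T\wedge(t+4K\kappa)$ is

$$\lesssim\mathbb E_Q\sum_v\big(\lambda_0^2/\kappa+h_{b_v}^2+\Delta^2\big)\lesssim1.$$

The lemma then follows from (A.2).

Call $a_{u-k'},\dots,a_u$ *pending* at $u$, and let $\sigma_u$ be their largest $|s_a|$. These are the actions credited with the next $\kappa$ outcomes. Suppose that $u<T$ and that these outcomes are *fair*, meaning that $y_v$ has conditional mean $g_{b_v}$. The increments are then independent and centered, and every partial sum $Z$ has $\mathbb EZ^4\le(3+4/\rho)(\mathbb EZ^2)^2$. By (A.3), it has each sign with probability at least $p\equiv\rho/28$. Each of the following events thus has probability at least $p/2$:

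- $x_{u+\kappa}>x_u$;
- at least $p\kappa/2$ of $x_{u+1},\dots,x_{u+\kappa}$ exceed $x_u$;
- at least $p\kappa/2$ of them are below $x_u$.

By Kolmogorov's inequality, with $H_0\equiv p^{-1/2}$, each has probability at least $p/4$ jointly with

$$\max_{u\le v\le u+\kappa}|x_v-x_u|\le H_0\sqrt\kappa\,\sigma_u.\tag{C.2}$$

Call $u$ *$H$-marked* if $|s_{a_u}|=\sigma_u\ge|s_j|$ and $x_u\ge x_t-H\sqrt\kappa\,\sigma_u$.

**Step 1: Reaching a marked period.** Use fair outcomes, and let $u_i=t+i\kappa$. With probability at least $(p/4)^K$, both $x_{u_{i+1}}>x_{u_i}$ and (C.2) hold for every $i<K$ with $u_i<T$.

Suppose that this happens and $T>u_K$. By (C.1), $a_{u_i}=j$, so $\sigma_{u_i}\ge|s_j|$ for all $i\le K$. Since $\sigma$ takes at most $K$ values, $\sigma_{u_{i+1}}\ge\sigma_{u_i}$ for some $i<K$. The first $v\in(u_i,u_{i+1}]$ with $|s_{a_v}|\ge\sigma_{u_i}$ is then $H_0$-marked. We start Step 2 at the first $H_0$-marked period.

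**Step 2: Leaving a marked period.** Let $u<T$ be $H$-marked, and put $\sigma=\sigma_u$. Let $u'$ be the earlier of $T$ and the first later period whose action has $|s_a|>\sigma$.

First use fair outcomes for $\kappa$ periods. If $s_{a_u}>0$, every action $a\ge a_u$ has $|s_a|\ge4r_{a_u}\ge\rho\sigma$. If $s_{a_u}<0$, every $a\le a_u$ likewise has $|s_a|\ge\rho\sigma$. By (C.1), with probability at least $p/4$, (C.2) holds and at least $p\kappa/2$ of the actions pending at $u+\kappa$ have $|s_a|\ge\rho\sigma$.

For the next $2\kappa$ periods, give $y_v$ the mean $g_{b_v}+\mathrm{sign}(s_{b_v})\lambda/\sqrt\kappa$, where $\lambda=2(H+H_0+2)/(p\rho)$. With conditional probability at least $1/2$, the martingale part of these increments, stopped at $u'$, stays within $\sqrt\kappa\,\sigma$ of zero.

On these two events, $x_v\ge x_t-(H+H_0+1)\sqrt\kappa\,\sigma$ for $u\le v\le u'\wedge(u+3\kappa)$, even without the drift. If $u'>u+3\kappa$, the drift accumulated by $u+2\kappa$ is at least $(H+H_0+2)\sqrt\kappa\,\sigma$. Then $x_v\ge x_t+\sqrt\kappa\,\sigma$ throughout $[u+2\kappa,u+3\kappa]$. This gives (ii) or (iii), contradicting $T\ge u'>u+3\kappa$.

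Hence, with probability at least $p/8$, we have $u'\le u+3\kappa$, and either $u'=T$ or $u'$ is $(H+H_0+1)$-marked with $\sigma_{u'}>\sigma$. In the latter case we restart Step 2 at $u'$.

There are at most $K$ rounds, so $Q(T\le t+4K\kappa)\ge(p/4)^K(p/8)^K$, and all values of $\lambda$ are bounded by a constant $\lambda_0$. Setting $\kappa_0=(2\lambda_0/\rho)^2$ keeps the prescribed means in $[0,1]$. ∎

## D Proof of Theorem 1

We first bound the frequency of misattributed outcomes in the auxiliary problem, and then return to the original problem. Throughout, $\Lambda\le1$.

### D.1 Misattribution in the Auxiliary Problem

Consider a block of $n$ periods under a cutoff rule, and continue with a cutoff rule afterward. Here $O(1)$ denotes a term bounded independently of $n$, the rule, and the initial history. It may depend on the states and the lags.

Let $n_j$ be the expected number of plays of $j$ in the block, and let $m$ be the expected number of periods with $b_t\ne e_t$. Put $N\equiv\Delta^{-2}\sum_jn_jh_j^2$.

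**Lemma D.1.** $m\lesssim\Lambda^{1/(2\alpha)}N+O(1)$.

*Proof.* At most one of $1,\dots,J$ has $h_j<\rho\Delta/2$. Indeed, both false states would rank two such actions as the truth does, so the worse one would never be optimal. Choose $j_0$ such that $h_j\ge\rho\Delta/2$ for all $j\ne j_0$. For these $j$,

$$n_j\lesssim N,\qquad n_jh_j\lesssim\Delta N.\tag{D.1}$$

A *spell* is a maximal run of one action. Let $V_j$ be the expected number of periods that are among the first $L$ of a spell of $j$. With $d=|k^*-k'|<L$, the number of misattributions is, up to $O(1)$, the number of $t$ with $a_t\ne a_{t-d}$. The number of $t$ with $a_t=j_0\ne a_{t-d}$ differs by at most $d$ from the number with $a_t\ne j_0=a_{t-d}$. Therefore

$$m\le2\sum_{j\ne j_0}V_j+O(1).\tag{D.2}$$

By symmetry, it suffices to bound $V_j$ for $j>j_0$.

An *upcrossing of $j$* is a period with $a_t\ge j>a_{t-1}$. Select upcrossings greedily in time order, keeping them at least $\kappa$ apart. This gives a largest $\kappa$-separated set. Let $U_j$ be its expected size, with $U_{J+1}=0$. Define $\theta_J=\sqrt\varepsilon$ and $\theta_j=\sqrt{\theta_{j+1}}$. For $j\ge2$,

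$$\sqrt\varepsilon\le\theta_j,\qquad R\theta_j^2\le R\varepsilon^{1/\alpha}=\Lambda^{1/\alpha}\le1.\tag{D.3}$$

We prove by downward induction on $j>j_0$ that

$$\kappa U_j\lesssim\theta_jN+O(1),\qquad V_j\lesssim\sqrt R\,\theta_jN+O(1).\tag{D.4}$$

With (D.2) and (D.3), this proves the lemma.

**Step 1: Deep spells are rare.** Let $c_1=c_0/(1+2/\rho)^2$ and

$$\ell\equiv\max\Big\{\kappa,\ \big\lfloor\min\{\kappa/\theta_j^2,\ c_1/h_j^2\}\big\rfloor\Big\}.$$

Then $\ell\le\kappa/\theta_j^2$ and $\sqrt{\kappa/\ell}\lesssim\theta_j+\sqrt\kappa\,h_j$.

Call a spell of $j$ *deep* if it lasts at least $\ell$ periods, or if it lasts at least $\kappa$ periods and is followed by a higher action. The expected number $Y$ of deep spells is at most $n_j/\ell+U_{j+1}+O(1)$. By (D.1) and the induction hypothesis,

$$\sqrt{\kappa\ell}\,Y\lesssim n_j(\theta_j+\sqrt\kappa\,h_j)+\kappa U_{j+1}/\theta_j+O(1)\lesssim\theta_jN+O(1).\tag{D.5}$$

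Suppose that $a_{u-k'}=\dots=a_u=j$, and put $z=(x_u-\tau_{j-1})^+/|s_j|$. Until the spell ends, every outcome is credited to $j$ and has mean within $h_j+\Delta\le(1+2/\rho)h_j$ of $g_j$. If $\ell>\kappa$, Lemma A.1 gives

$$\Pr(\text{the spell is deep}\mid\text{history at }u)\gtrsim\min\{1,(1+z)/\sqrt\ell\},\tag{D.6}$$

$$\Pr(\text{it lasts }i\text{ more periods}\mid\text{history at }u)\lesssim\min\{1,(1+z)/\sqrt i\}\quad(1\le i\le\ell).\tag{D.7}$$

If $\ell=\kappa$, (D.6) is trivial.

**Step 2: Bounding $U_j$.** Apply Lemma C.1 at each selected upcrossing $t$, counting $a_t>j$ as case (ii). Each period belongs to boundedly many of the windows $[t-k',t+4K\kappa]$.

In case (i), the sum of $h_{a_v}^2$ over the window is at least $\rho^2/4$. The expected number of such $t$ is thus $\lesssim\Delta^2N+O(1)$. In case (ii), the window contains an upcrossing of $j+1$, so the expected number is $\lesssim U_{j+1}+O(1)$. In case (iii), $1+z\gtrsim\sqrt\kappa$, and by (D.6) a spell that begins in the window is deep with conditional probability $\gtrsim\sqrt{\kappa/\ell}$. Hence

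$$\kappa U_j\lesssim\varepsilon N+\kappa U_{j+1}+\sqrt{\kappa\ell}\,Y+O(1)\lesssim\theta_jN+O(1).$$

**Step 3: Bounding $V_j$.** Between consecutive selected upcrossings of a level, all crossings of that level occur in the first $\kappa$ periods, except for at most one downcrossing. Every spell of $j$ begins with a crossing of level $j$ or $j+1$. So the first $\kappa$ periods of spells contribute at most $3\kappa(U_j+U_{j+1})+O(1)$ to $V_j$. This settles the case $L=\kappa$.

If $\kappa<L\le\ell$, apply (D.7) in the $\kappa$th period of each spell and sum over $i\le L$. The sum is $\lesssim\sqrt{L\ell}\min\{1,(1+z)/\sqrt\ell\}$. By (D.6) and (D.5), the remaining contribution is

$$\lesssim\sqrt{L\ell}\,Y+O(1)\lesssim\sqrt R\,\theta_jN+O(1).$$

If $\ell<L$, then $c_1/h_j^2<L$, because $\kappa/\theta_j^2\ge L$ by (D.3). In that case $V_j\le n_j\lesssim\sqrt L\,n_jh_j\lesssim\sqrt{R\varepsilon}\,N$. This proves (D.4). ∎

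### D.2 From the Auxiliary Problem to the Original Problem

Let $Z_F$ be the change in $\log(\pi_t(F^*)/\pi_t(F))$ over a block. By (A.1), its one-period conditional mean is

$$\mathrm{kl}(\mu_{e_t},F(b_t))-\mathrm{kl}(\mu_{e_t},\mu_{b_t})\ge(\mu_{b_t}-F(b_t))^2-(2+2/\rho)\Delta^2\mathbf 1\{b_t\ne e_t\}.$$

For a small enough $\underline\Lambda$, Lemma D.1 therefore gives, under every cutoff rule,

$$\mathbb E[Z_{F_0}+Z_{F_1}]\ge\tfrac12\Delta^2N-O(1)\ge\tfrac n2\min_ah_a^2-O(1).$$

If the action is constant in the block, then $\mathbb EZ_F$ grows linearly in $n$ for every false $F$. Fix $n$ so that $\mathbb E[Z_{F_0}+Z_{F_1}]\ge4$ for every pair of false states under its cutoff rules, and $\mathbb EZ_F\ge2$ for every false state under every constant action. For $\Theta>0$, define

$$\Psi_t\equiv-\Theta\log\sum_{F\ne F^*}\Big(\frac{\pi_t(F)}{\pi_t(F^*)}\Big)^{1/\Theta}.$$

Then $\Psi_{t+n}-\Psi_t=\sum_Fw_FZ_F+O(1/\Theta)$, where the weights $w_F\propto\pi_t(F)^{1/\Theta}$ sum to one over the false states.

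Let $F_0,F_1$ be the two most likely false states at $t$. By the third admissibility condition and compactness, every other false state is exponentially less likely in $t$ than the leader, uniformly over histories. Thus, when $t$ is large and $\pi_t(F^*)$ is small, the agent follows a cutoff rule for $F_0,F_1$ throughout the block.

If $|x_t|$ exceeds a bound that does not depend on $\Theta$, his action is constant in the block. The same is true if there is only one false state. Otherwise $w_{F_0}$ and $w_{F_1}$ are close to $1/2$, once $\Theta$ and then $t$ are large. So we can fix $\Theta$ such that $\Psi_{t+n}-\Psi_t$ has conditional mean at least 1 whenever $t$ is large and $\pi_t(F^*)$ is small.

On the event $\pi_t(F^*)\to0$, the strong law for bounded martingale differences now gives $\Psi_t\to+\infty$ almost surely. But $\Psi_t\to-\infty$ on that event by definition. The event is therefore null, and Lemma 3.1 completes the proof. ∎

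## E Proof of Theorem 2

Let $C_1$ and $C_2$ be large constants. We choose $C_1$ first, then $C_2$, and then $\overline\Lambda$. There are three cases.

- **Case 1:** $k'\ge k^*$. Then $\varepsilon\ge\overline\Lambda$ and $k^*\le\Delta^{-2}$.
- **Case 2:** $k'<k^*$ and $L\Delta^2\ge C_1$.
- **Case 3:** $k'<k^*$ and $L\Delta^2<C_1$.

In Cases 2 and 3, $\varepsilon\le2$, so a large $\overline\Lambda$ makes $R$ large. In Case 3 it also forces $K\ge3$ and makes $\varepsilon<C_1/R$ small.

### E.1 The Prior

Let $J=2$ in Cases 1 and 2, and $J=K$ in Case 3. Label the second-worst action 1 and the worst action $J$, so that $\mu_J\le\mu_1-\rho\Delta$. In Case 3, label the others $2,\dots,K-1$ in any order, and put

$$w_K=\varepsilon^{-1/2},\qquad w_j=\sqrt{w_{j+1}}\ \ (3\le j<K),\qquad w_2=\sqrt{C_2w_3},\qquad W_j=w_j\sqrt\kappa.$$

Then $w_3=\varepsilon^{-1/\alpha}$. For $1<j<K$, we have $w_j\ge2$, and $\Delta W_j\le\sqrt{C_2}\,\varepsilon^{1/4}$ is as small as we wish.

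For small $\eta>0$, set

$$s_J=\eta,\qquad s_{j-1}=s_j^3,\qquad\tau_1=1,\qquad\tau_j=\tau_{j-1}+W_js_j\ \ (1<j<J).$$

Given $s_j$, the pair $(F_0(j),F_1(j))$ has one free parameter. For $j=1$, fix it by $F_1(1)=\mu_1+\beta$, where $0<\beta<s_1^2$. For $j\ge2$, fix it by indifference between $j-1$ and $j$ at $x=\tau_{j-1}$. Give any unlabeled actions distinct success probabilities below $\rho/2$ in the two false states.

Since $F_0(j)=(e^{s_jg_j}-1)/(e^{s_j}-1)$ and $F_1(j)=e^{s_j(1-g_j)}F_0(j)$, the expected payoff of $j$ at log odds $x$ is

$$g_j+\tfrac12g_j(1-g_j)s_j\tanh(x/2)+O(s_j^2).$$

It follows inductively that, for small $\eta$,

$$F_i(j)=\mu_1+O(s_j),\qquad0<\mu_1-g_j\asymp s_j\qquad(1\le j\le J).\tag{E.1}$$

The slopes $r_j$ increase in $j$, so the $\tau_j$ are the cutoffs of Appendix C. The support $\{F^*,F_0,F_1\}$ is admissible.

We first study an arbitrary cutoff rule with tolerance $\omega<s_1^2$ that meets the requirements of Appendix C. Here $o(1)$ refers to $\eta\to0$ with $F^*$ and the lags fixed. It is uniform in $\beta$, the rule, and the history.

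### E.2 Trials

A *trial* begins in a period $t_0$ in which $a_{t_0}\ne1$ after at least $L$ consecutive plays of 1. Necessarily $a_{t_0}=2$ and $|x_{t_0}-\tau_1|\le2s_1$. The trial ends when action 1 has again been played $L$ times in a row. Let $G$ be its length. Let $D\ge1$ count its periods with $b_t\ne1$, and let $D'$ count those in which also $e_t\ne1$. Expectations are conditional on the history at $t_0$.

**Claim E.1.** *Every moment of $G$ is bounded uniformly as $\eta\to0$.*

*Proof.* Start from a period with $a_t<J$. Along a run of failures, $x$ falls and the action never rises. An action $1<j<J$ then lasts at most $\kappa+2(W_j+1)/\rho$ periods. So a run of failures whose length does not depend on $\eta$ ends the trial.

After $L$ periods of a spell of $J$, we have $x\le\tau_{J-1}+(L+2)s_J$. For the rest of the spell, $x/s_J$ has independent bounded increments with mean at most $-\rho\Delta/2$. These spells thus have uniformly exponential tails. So $G$ is bounded by a sum of a geometric number of variables with uniformly exponential conditional tails. ∎

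*Stage $j$* of a trial begins when $j$ is first taken. It ends *up* when $j+1$ is first taken, or *down* when action 1 is taken for the $\kappa$th time in a row. Within stage $j$, let $S_t$ be the sum of $y_u-g_j$ over its periods $u<t$ with $b_u=j$.

Over any fixed horizon, $x_t-\tau_{j-1}=s_jS_t+o(s_j^2)$, and $\tau_{j-1}-\tau_1=o(s_j^2)$. A sum of $i\ge1$ terms $y_u-g_j$ equals an integer minus $i\mu_1$, plus $i(\mu_1-g_j)$. By (E.1), for bounded $i$ and small $\eta$, its absolute value is at least $cs_j$. Consequently there is $n_\eta\to\infty$ such that the following hold in the first $n_\eta$ periods of a trial.

- In the first $\kappa$ periods of stage $j$, $S_t=0$. Afterward $S_t\ne0$, and the action is 1 if $S_t<0$ and at least $j$ if $S_t>0$.
- For $j<J$, $S_t\le W_j+1$ before the stage ends, and $S_t\ge W_j-1$ if it ends up.
- If a stage ends down, then $x\le\tau_1-cs_2^2$ and only action 1 is pending. Action 1 is then played for at least $c/s_2$ periods, and the trial ends.

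All quantities below are bounded by polynomials in $G$. By Claim E.1, the event $G>n_\eta$ contributes $o(1)$ to their expectations. We therefore use these three properties throughout the trial and omit additive $o(1)$ terms, which are harmless because $D\ge1$.

Let $p_j$ be the probability that stage $j$ occurs. Quantities attached to a stage are zero if it does not occur.

**Claim E.2.** *In Case 3, for $1<j<J$,*

$$p_{j+1}\lesssim p_j/w_j,\qquad p_{j+1}\lesssim\mathbb ED/W_j^2,\qquad\mathbb E[\text{length of stage }j]\lesssim p_j\kappa w_j.$$

*In Cases 2 and 3, stage $J$ contributes $\lesssim p_J\sqrt\kappa/\Delta$ to $\mathbb ED'$.*

*Proof.* Fix a stage $j\le J$, and let $\nu$ count its periods with $S_t\le0$. Whenever $a_t=1$, apply the reversed Lemma C.1. Alternative (ii) is impossible. So is (i), because no action in use is extreme and each has $h_a\le2\Delta$. The stage thus ends within $4K\kappa$ periods with probability at least $c$. Hence, from any history in the stage, the expected remaining contribution to $\nu$ is $\lesssim\kappa$.

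Let $T$ be a stopping time no later than the end of the stage. Each step of $S$ has conditional mean at most $2\Delta$ in absolute value. If $\widetilde M$ is the martingale part of the steps taken from $S\le0$, then $S_T^-\le1+2\max|\widetilde M|+2\Delta\nu$. Doob's inequality and $\varepsilon\le2$ give

$$\mathbb E\nu\lesssim p_j\kappa,\qquad\mathbb ES_T^-\lesssim p_j\sqrt\kappa.\tag{E.2}$$

Now let $2\sqrt\kappa\le W\le c_2/\Delta$, for a small constant $c_2$. Suppose that $S\le W+1$ before $T$, and that at $T$ either the stage ends down or $S_T\ge W-1$. Let $q$ be the probability of the latter. Let $I$ count the steps of $S$ before $T$, and let $I^+$ count those taken from $S>0$.

A step from $S>0$ raises $(S^+)^2$ in expectation by at least $\rho^3/4-4\Delta(W+1)\ge\rho^3/8$. Every step raises it in expectation by an amount between 0 and 2. Optional stopping gives

$$\mathbb EI^+\lesssim W^2q\lesssim\mathbb EI.\tag{E.3}$$

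Optional stopping for $S$ gives $(W-1)q-\mathbb ES_T^-\le2\Delta(\mathbb EI^++\mathbb E\nu)$. The time spent in the stage before $T$ is at most $I+\nu+\kappa$. For small $c_2$, these facts and (E.2) yield

$$q\lesssim p_j\sqrt\kappa/W,\qquad\mathbb E[\text{time in the stage before }T]\lesssim p_jW\sqrt\kappa.\tag{E.4}$$

Taking $W=W_j$ and $T$ the end of the stage proves the first assertion.

For stage $J$, let $H=0$ in Case 2. In Case 3, let $H$ be the smaller of $2L$ and the length of the stage. After the first $H$ periods, both $b_t$ and $e_t$ belong to $\{1,J\}$. In Case 3, apply (E.4) with $W=c_2/\Delta$, stopping when the stage ends or $S\ge W$. Since $L\Delta^2<C_1$,

$$\mathbb EH\lesssim p_J(W\sqrt\kappa+L\sqrt\kappa/W)\lesssim p_J\sqrt\kappa/\Delta.$$

A step of $S$ has mean $o(1)$ when $e_t=1$, and at most $-\rho\Delta+o(1)$ when $e_t=J$. Optional stopping at the end $T$ of the stage gives

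$$\rho\Delta\,\mathbb E\#\{t:b_t=e_t=J\}\le\mathbb ES_T^-+2\Delta\mathbb EH\lesssim p_J\sqrt\kappa.$$

The contribution of stage $J$ to $D'$ is at most $H+\#\{t:b_t=e_t=J\}$, which proves the second assertion. ∎

**Claim E.3.** *For suitable $C_1,C_2,\overline\Lambda$ and all small $\eta$, $\mathbb ED'\le(\rho^3/4)\,\mathbb ED$.*

*Proof.* We show in each case that $\mathbb ED'/\mathbb ED$ can be made arbitrarily small.

**Case 1.** There is one stage. Let $T$ be its end and $M$ the martingale part of $S$. In the last period with action 2, $S\ge0$. From then on, action 2 is effective for at most $k^*+1$ periods. Thus $S_T^-\le2\max|M|+\Delta(k^*+1)$. By optional stopping and Doob's inequality,

$$\rho\Delta\,\mathbb ED'\le\mathbb ES_T^-\le2\sqrt{\mathbb ED}+2/\Delta.$$

It remains to show that $\Delta^2\mathbb ED$ is large.

The $k'$ outcomes starting at $t_0$ are credited to action 1. For $i\le k'$, put $X_i=(x_{t_0+i}-x_{t_0})/s_1$, and let $M'$ be its martingale part. The drift of $X$ is at most $o(1)$ and at least $-\Delta\mathbf 1\{e_t=2\}$. Hence $X_{k'}\ge M'_{k'}-\Delta D$.

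The action is 2 whenever $X_i\ge1$, so at most $D$ steps start from $X_i\ge1$. Doob's inequality for these steps gives $\mathbb EX_{k'}^+\le2+2\sqrt{\mathbb ED}$. On the other hand, $M'_{k'}$ has variance $\gtrsim k'$ and, by the Azuma–Hoeffding inequality, fourth moment $\lesssim(k')^2$. By (A.3),

$$\sqrt{k'}\lesssim\mathbb E(M'_{k'})^+\le2+2\sqrt{\mathbb ED}+\Delta\mathbb ED.$$

Multiply by $\Delta$. Since $k'\Delta^2\ge\overline\Lambda-1$, a large $\overline\Lambda$ makes $\Delta^2\mathbb ED$ large.

**Case 2.** Apply Lemma C.1 at $t_0$ with $j=2$. Only (iii) is possible. So with probability at least $c$, by period $t_0+4K\kappa\le t_0+k^*/2$, all pending actions are 2 and $S\gtrsim\sqrt\kappa$.

Action 1 remains effective before $t_0+k^*$, so the drift of $S$ until then is $o(1)$. By Lemma A.1, the spell lasts $\lfloor k^*/2\rfloor$ more periods with probability $\gtrsim\sqrt{\kappa/k^*}$. Hence $\mathbb ED\gtrsim\sqrt{\kappa L}$. Claim E.2 gives

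$$\mathbb ED'/\mathbb ED\lesssim(L\Delta^2)^{-1/2}\le C_1^{-1/2}.$$

The constants in this case do not involve $C_1$, so we can now fix it.

**Case 3.** Lemma C.1 at $t_0$ gives $c\le\Pr(D\ge\kappa)+p_3$. By Claim E.2, the right side is $\lesssim\mathbb ED/\kappa$, so $\mathbb ED\gtrsim\kappa$. Stage 2 has length at most $D+\nu+\kappa$, whose mean is thus $\lesssim\mathbb ED$.

Stage 2 contributes to $D'$ only from period $t_0+k^*$ on. It lasts that long with probability $\lesssim\mathbb ED/k^*$. Starting the argument for (E.2) and (E.3) in that period shows that the expected number of remaining steps of $S$ is then $\lesssim W_2^2$. So stage 2 contributes

$$\lesssim\frac{W_2^2}{k^*}\,\mathbb ED\lesssim\frac{C_2w_3}R\,\mathbb ED=C_2\Lambda^{-1/\alpha}\,\mathbb ED.$$

By Claim E.2, each stage $j\ge3$ contributes $\lesssim p_j\kappa w_j$. This includes $j=K$, since $\sqrt\kappa/\Delta=\kappa w_K$. Because $w_{j+1}=w_j^2$, we have $p_{j+1}w_{j+1}\lesssim p_jw_j$ for $3\le j<K$. The later stages therefore contribute

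$$\lesssim p_3\kappa w_3\lesssim\frac{\kappa w_3}{W_2^2}\,\mathbb ED=\frac{\mathbb ED}{C_2}.$$

Taking $C_2$ and then $\overline\Lambda$ large completes the proof. ∎

### E.3 Restoring the True State

Let $z_t=\log(F^*(y_t|b_t)/F_1(y_t|b_t))$. When $b_t\ne1$, its conditional mean is

$$\mathrm{kl}(\mu_{e_t},\mu_1)-\mathrm{kl}(\mu_{e_t},\mu_{b_t})+o(1).$$

This is at most $-2\rho^2\Delta^2+o(1)$ if $e_t=1$, and at most $2\Delta^2/\rho+o(1)$ otherwise. By Claim E.3, for small $\eta$, these periods contribute at most $-\rho^2\Delta^2$ per trial in expectation.

A *cycle* runs from the start of one trial to the start of the next. Its conditional expected length is $\gtrsim1/s_2$, whereas $\mathbb EG$ stays bounded. Fix $\eta$ so small that the expected trial length is at most $\gamma$ times the expected cycle length.

A trial ends at $x\ge\tau_1-2s_1-\eta G$. Until the next trial, $x$ is a random walk with drift $\gtrsim s_1^2$. So cycle lengths have conditional second moments that are bounded uniformly in $\beta$ and the rule. The same reasoning bounds the second moment of the time until the first trial, starting from $x_1=\tau_1$. In particular there are infinitely many cycles, and by the martingale strong law, action 1 has lower limiting frequency at least $1-\gamma$.

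When $b_t=1$, we have $|z_t|\lesssim\beta$. Fix $\beta$ so small that the sum of $z_t$ over a cycle has conditional mean at most $-\rho^2\Delta^2/2$, and then fix $\omega$.

Within a cycle, partial sums of $z_t$ are bounded by a constant times its length. Apply (A.4) to the centered cycle sums, and Chebyshev's inequality to these within-cycle bounds, with thresholds $d_i=B/3+i\rho^2\Delta^2/8$. Together with the bound on the initial phase, this gives

$$\Pr\Big(\sup_t\sum_{u<t}z_u>B\Big)\to0\quad\text{as }B\to\infty,$$

uniformly over cutoff rules. Choose $B$ so that this probability is below $\gamma$. The same estimates show that $\sum_{u<t}z_u\to-\infty$ almost surely.

There is $\zeta>0$ such that the agent's choices satisfy the cutoff rule whenever $\pi_t(F^*)/\pi_t(F_1)\le\zeta$. Take the prior with

$$\pi_0(F_1)/\pi_0(F_0)=\exp(\tau_1),\qquad\pi_0(F^*)/\pi_0(F_1)=\zeta\exp(-B).$$

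Consider the rule that copies the agent until the latter ratio first exceeds $\zeta$, and uses the exact cutoffs afterward. This is a cutoff rule. With probability at least $1-\gamma$, the ratio never exceeds $\zeta$, so the rule coincides with the agent forever. On that event, almost surely, $\pi_t(F^*)\to0$, the action never settles, and action 1 has lower limiting frequency at least $1-\gamma$. ∎
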